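# THE POISSON BRACKET ON PROXIMAL SUBGRADIENTS: A CRITICAL EXPONENT IN $L^p$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that two Hamiltonians vanish on an open piece of the graph of the proximal subdifferential of a lower semicontinuous function. In finite dimensions their Poisson bracket must vanish there too. We prove this for $C^1$ Hamiltonians in Hilbert space and in $L^p$, $2\le p<\infty$. In an infinite-dimensional $L^p$-space with $1<p<2$ and conjugate exponent $q$, it is true for Hamiltonians of class $C^s$ when $s>q/2$ and false when $1\le s<q/2$. In a suitable reflexive space it is false even for $C^\infty$ Hamiltonians.

The proximal subgradient formula of Rockafellar [12] and Loewen [11] rests on one geometric fact: near a point of the graph, no open piece of the proximal normal bundle of an epigraph consists only of horizontal normals. Horizontal normals can therefore be left out of the formula. Being horizontal is a single linear equation, and the same question can be asked of any system of equations. Which systems can hold on an open piece of a proximal normal bundle, or of a proximal subdifferential graph?

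In $\mathbf R^n$ the basic restriction was found in work on Holmgren's uniqueness theorem, begun by Bony [1] and continued by Hörmander and Sjöstrand; see [6, §8.5]. If a smooth Hamiltonian vanishes on the proximal normals to a closed set, then these normals propagate along its bicharacteristics. If two Hamiltonians vanish, so does their Poisson bracket. Thus the classical compatibility condition for overdetermined first-order equations needs no regularity of the solution. The involutivity theorem of Kashiwara and Schapira ([9, Theorem 6.5.4], [5, §7.1]) is the counterpart for sheaves. We know of no earlier version of the bracket theorem for general nonlinear Hamiltonians in infinite dimensions.

We show that in Banach space the answer depends jointly on the space and on the smoothness of the Hamiltonians, and we find the critical smoothness for every $L^p$, $1<p<\infty$. For $1<p<2$ the borderline case $s=q/2$ is left open. Section 1 fixes the definitions. Section 2 proves the positive results by running the distance argument of [11, Theorem 2.4] around a closed loop; for $p\le4/3$ a martingale inequality is needed to construct the test functions. Section 3 gives the counterexamples and a refined proximal normal formula.

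## 1. Introduction.

As in [11], $X$ is a real reflexive Banach space whose norm is locally uniformly convex and Fréchet differentiable off the origin, and $X\times\mathbf R$ has the Euclidean product norm. If $S$ is closed and $x\in S$, the cone $PN_S(x)$ consists of $0$ and the positive multiples of the derivative of the norm at those $v\ne0$ for which $x$ is a point of $S$ nearest to $x+v$.

DEFINITION 1.1. *Let $V:X\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous. A functional $\zeta$ is a proximal subgradient of $V$ at $x$ if $V(x)$ is finite and $(\zeta,-1)\in PN_{\operatorname{epi}V}(x,V(x))$. The norm closure in $X\times X^*$ of the set of these pairs $(x,\zeta)$ is denoted by $\Gamma(V)$.*

The proximal subgradients of the indicator function of $S$ are the elements of $PN_S(x)$, so closed sets are included. Recall that $\zeta$ is a *Fréchet subgradient* at $x$ if $V(x)$ is finite and $V(x+h)\ge V(x)+\langle\zeta,h\rangle-o(\|h\|)$. The following facts are standard.

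LEMMA 1.2. (a) *$\Gamma(V)$ is the closure of the graph of the Fréchet subdifferential.*

(b) *If $T$ is $C^1$ and $V+T+\epsilon\|\cdot-x\|$ has a finite local minimum at $x$, then the distance from $(x,-DT(x))$ to $\Gamma(V)$ is at most $\epsilon$.*

PROOF. Proximal subgradients are Fréchet subgradients because the norm is Fréchet differentiable. Conversely, let $\zeta$ be a Fréchet subgradient at $x$. Put $e=(x,V(x))$, let $n$ be the normalization of $(\zeta,-1)$, and let $u$ be the unit vector with $\langle n,u\rangle=1$.

By Lau's theorem [10], the points having a nearest point in $\operatorname{epi}V$ are dense. For $t\downarrow 0$ choose $z_t=e+tu+o(t)$ with a nearest point $e_t$. Then $\|z_t-e_t\|\le t+o(t)$ and $\|e_t-e\|=O(t)$, so $\langle n,z_t-e_t\rangle\ge t-o(t)$. Local uniform convexity gives $(z_t-e_t)/t\to u$. The corresponding unit proximal normals tend to $n$, which proves (a).

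Given (a), part (b) is the fuzzy sum rule for a lower semicontinuous function and a locally Lipschitz one [4]. ∎

The description in (a) does not involve the particular norm. We may therefore use any equivalent norm in the proofs, and the conclusions will still concern proximal subgradients for the given one.

Let $s=m+\theta$, where $m\ge1$ is an integer and $0\le\theta<1$. A function is of class $C^s$ if it is $m$ times continuously Fréchet differentiable and, when $\theta>0$, its $m$th derivative is locally $\theta$-Hölder. A $C^1$ function $H(x,\zeta)$ has partial derivatives $H_x\in X^*$ and $H_\zeta\in X$. Its *bicharacteristics* are the solutions of $\dot x=H_\zeta$, $\dot\zeta=-H_x$. The *Poisson bracket* is

$$\{H,G\}=\langle H_x,G_\zeta\rangle-\langle G_x,H_\zeta\rangle. \tag{1.1}$$

DEFINITION 1.3. *The space $X$ has the bracket property of order $s$ if the following holds for every lower semicontinuous $V$ and every open $U\subset X\times X^*$: whenever $H,G\in C^s(U)$ vanish on $\Gamma(V)\cap U$, so does $\{H,G\}$.*

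We call a norm *$p$-smooth* or *$q$-convex* if its modulus of smoothness or convexity has that power type. For conjugate exponents $1<p\le2\le q$ these properties are dual to each other. Write

$$R_f(\zeta,\eta)=f(\zeta+\eta)-f(\zeta)-Df(\zeta)\eta .$$

For a $p$-smooth norm the derivative of $\|\cdot\|^p$ is $(p-1)$-Hölder. For a smooth $q$-convex norm there is $c>0$ with

$$R_{\|\cdot\|^q}(\zeta,\eta)\ge c\|\eta\|^q\quad\text{for all }\zeta,\eta; \tag{1.2}$$

see [14].

A space is *UMD* if for each $1<r<\infty$ there is $\beta$ such that $\mathbf E\|\sum\pm u_k\|^r\le\beta\,\mathbf E\|\sum u_k\|^r$ for all finite martingale difference sequences and all signs. This property passes to the dual. For $1<p<\infty$, every $L^p$-space is UMD, $\min(p,2)$-smooth and $\max(p,2)$-convex. See [7] for UMD spaces.

## 2. The bracket theorem.

In this section the norm of $X$ is uniformly smooth, $\Gamma=\Gamma(V)$, and $C$ denotes a constant that may change from line to line. The first lemma replaces the analysis of the function $d(t)$ in [11].

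LEMMA 2.1. *Let $V$ have a finite infimum on a closed ball $B$. Let $T_t(x)$ be a $C^1$ function of $(t,x)$ whose derivative is uniformly continuous on $[0,t_0]\times B$, and put $m(t)=\inf_B(V+T_t)$. Suppose that for each $t$ every minimizing sequence is eventually interior to $B$. Then $m$ is Lipschitz, and for almost every $t$ there is a minimizing sequence $x_n$ such that*

$$\partial_tT_t(x_n)\to m'(t),\qquad \operatorname{dist}\big((x_n,-DT_t(x_n)),\Gamma\big)\to0 .$$

PROOF. The derivative of $T$ is bounded on $[0,t_0]\times B$, so $m$ is Lipschitz. For any minimizing sequence at $t\in(0,t_0)$ we have

$$m(t+h)-m(t)\le\liminf_n h\,\partial_tT_t(x_n)+o(h).$$

Using both signs of $h$ gives the first limit wherever $m'(t)$ exists. By Ekeland's principle we can choose the sequence so that $x_n$ minimizes $V+T_t+\|\cdot-x_n\|/n$ on $B$. Lemma 1.2(b) then gives the second limit. ∎

As a first application, the propagation theorem of [6, §8.5] carries over to subgradients with a quadratic minorant.

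PROPOSITION 2.2. *Let $H$ have a locally Lipschitz derivative on $U$ and vanish on $\Gamma\cap U$. Let $(\bar x,\bar\zeta)\in U$, with $V(\bar x)$ finite and*

$$V(\bar x+x)\ge V(\bar x)+\langle\bar\zeta,x\rangle-K\|x\|^2$$

*for some $K\ge0$ and all small $x$. Then the bicharacteristic through $(\bar x,\bar\zeta)$ lies in $\Gamma$ for small $|t|$.*

PROOF. After a translation and subtraction of an affine function, $\bar x=0$, $\bar\zeta=0$ and $V(0)=0$. Let $(v(t),w(t))$ be the bicharacteristic; $H$ vanishes along it. Put $u(t)=\int_0^t\langle w,\dot v\rangle$, $\xi=x-v(t)$, and

$$T_t^\pm(x)=-u(t)-\langle w(t),\xi\rangle+\mu^\pm(t)\|\xi\|^2,$$

where $\mu^+=K+1+Mt$, $\mu^-=K+4-Mt$ and $0\le t\le1/M$.

On a small ball $B$ we have $V+T^\pm_t\ge\|x\|^2-Ct$, while the infima satisfy $m^\pm(t)\le Ct$ and $m^\pm(0)=0$. So minimizing sequences are eventually near $0$ when $t$ is small. With $\zeta=-DT_t^\pm(x)$,

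$$\partial_tT_t^\pm(x)=DH(v,w)(\xi,\zeta-w)\pm M\|\xi\|^2 .$$

Since $\|\zeta-w\|\le2(K+4)\|\xi\|$, the first term is within $C\|\xi\|^2$ of $H(x,\zeta)$, where $C$ does not depend on $M$. Take $M\ge C$. Lemma 2.1 gives $m^+(t)\ge0\ge m^-(t)$ for small $t\ge0$.

Because $\mu^-\ge\mu^++1$, minimizing sequences for $m^-(t)$ converge to $v(t)$, and hence $V(v(t))\le u(t)$. Now $m^+(t)\ge0$ shows that $w(t)$ is a Fréchet subgradient at $v(t)$. For negative times use $-H$. ∎

In Hilbert space this contains [11, Theorem 2.4]. Apply it to the indicator of an epigraph, with $H$ the vertical component of the normal. If all nearby proximal normals were horizontal, the epigraph would extend vertically below a point of the graph.

In $L^p$ with $p<2$ there may be no quadratic minorants at all. The next result allows a general convex minorant, and needs only $C^1$ Hamiltonians.

PROPOSITION 2.3. *Let $H,G\in C^1(U)$ vanish on $\Gamma\cap U$, and let $(\bar x,\bar\zeta)\in U$ with $V(\bar x)$ finite. Let $\psi:X^*\to[0,\infty)$ be continuous and convex, with $\psi(0)=0$. Suppose that $\Phi(x)=\psi^*(-x)$ has a derivative that is uniformly continuous on bounded sets, and that*

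$$V(\bar x+x)\ge V(\bar x)+\langle\bar\zeta,x\rangle-\Phi(x)\quad\text{for small }x, \tag{2.1}$$

$$R_{F(\bar x,\cdot)}(\bar\zeta,\eta)=o\big(\psi(\eta)^{1/2}\big)\quad\text{as }\eta\to0,\text{ for }F=H,G. \tag{2.2}$$

*Then $\{H,G\}(\bar x,\bar\zeta)=0$.*

PROOF. Normalize as before, and let (2.1) hold on a closed ball $B$ about $0$. Since $\Phi\ge0=\Phi(0)$, we have $D\Phi(0)=0$. Thus $(0,0)\in\Gamma$, and $H,G$ vanish there. Let $(v_F,w_F)=(F_\zeta,-F_x)$ at the origin, so that the derivative of $F$ there is

$$\ell_F(x,\zeta)=\langle\zeta,v_F\rangle-\langle w_F,x\rangle .$$

For small $r>0$ consider the loop

$$(v(t),w(t))=r(1-\cos t)(v_H,w_H)+r\sin t\,(v_G,w_G),\qquad0\le t\le2\pi .$$

Direct integration gives

$$\int_0^{2\pi}\langle\dot w,v\rangle\,dt=-\pi r^2\{H,G\}(0,0). \tag{2.3}$$

Put $\xi=x-v(t)$, $\lambda=1-t/(4\pi)$, and

$$T_t(x)=-\langle w(t),\xi\rangle+\lambda\Phi(\xi/\lambda)+(1+t)\|\xi\|^2 .$$

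Convexity gives $\lambda\Phi(x/\lambda)\ge\Phi(x)$. Hence $m(0)=m(2\pi)=0$. Also $V+T_t\ge\|x\|^2-Cr$ on $B$ and $m(t)\le Cr$. So minimizing sequences eventually have norm $O(\sqrt r)$, uniformly in $t$, and Lemma 2.1 applies.

Write $\zeta=-DT_t(x)$ and $\eta=-D\Phi(\xi/\lambda)$. By the equality case of Fenchel's inequality, the $\lambda$-derivative of $\lambda\Phi(\xi/\lambda)$ is $-\psi(\eta)$. Therefore

$$\partial_tT_t(x)=r\big(\sin t\,\ell_H+\cos t\,\ell_G\big)(x,\zeta)+\langle\dot w,v\rangle+\frac{\psi(\eta)}{4\pi}+\|\xi\|^2 . \tag{2.4}$$

Fix $\epsilon\in(0,1)$. If $r$ is small, then $x,\zeta,\eta$ are eventually small along minimizing sequences. The function $F-\ell_F$ is $\epsilon$-Lipschitz near the origin, and $\|x\|+\|\zeta-\eta\|\le C(r+\|\xi\|)$. Comparing $(x,\zeta)$ with $(0,\eta)$ and using (2.2), we get

$$|\ell_F(x,\zeta)|\le|F(x,\zeta)|+C\epsilon\big(r+\|\xi\|+\psi(\eta)^{1/2}\big),$$

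with $C$ independent of $\epsilon$ and $r$.

Along the sequences of Lemma 2.1, $F(x_n,\zeta_n)\to0$. The last two terms of (2.4) absorb $C\epsilon r(\|\xi\|+\psi(\eta)^{1/2})$ at a cost of $C\epsilon^2r^2$. Thus

$$m'(t)\ge\langle\dot w,v\rangle-C\epsilon r^2\quad\text{a.e.}$$

Integration and (2.3) give $\{H,G\}(0,0)\ge-C\epsilon$. Let $\epsilon\to0$, and then interchange $H$ and $G$. ∎

In a $p$-smooth space the obvious choice is $\psi=c\|\cdot\|^q$. When $q\ge4$ this does not control even the quadratic terms of $H$ in (2.2), and $\psi$ must be adapted to the Hamiltonians. The next lemma does this for polynomials. It uses Burkholder's method of passing from a martingale inequality to a convex function (see [7]). Kalton, Konyagin and Veselý [8] related UMD to convex control of quadratic forms. The dyadic splitting in Step 2 is that of Rademacher and Menshov.

LEMMA 2.4. *Let $Z$ be a UMD space whose norm is $2$-smooth and $q$-convex, and let $m\ge2$. There is a constant $L$ with the following property. Let $P$ be a continuous polynomial on $Z$ of degree at most $m$, with $|P|\le1$ on the unit ball. Then there is a convex $L$-Lipschitz function $\chi$ on $Z$, Fréchet differentiable at each point of the closed unit ball, such that*

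$$R_P(\zeta,\eta)^2\le L\|\eta\|\,R_\chi(\zeta,\eta),\qquad R_\chi(\zeta,\eta)\le L\|\eta\|^2$$

*whenever $\zeta$ and $\zeta+\eta$ lie in that ball.*

PROOF. Constants here depend only on $Z$, $q$ and $m$.

*Step 1: a multilinear inequality.* For a finite sequence $u$ in $Z$ put $[u]=(\mathbf E\|\sum\omega_ju_j\|^m)^{1/m}$, where the $\omega_j$ are independent random signs. Let $T$ be a bounded $k$-linear form, $2\le k\le m$. Let $d,u^1,\dots,u^{k-2}$ be finite sequences, and let each $y_i^e$ be either zero or a term of $u^e$. Then

$$\sum_i|T(y_i^1,\dots,y_i^{k-2},d_i,d_i)|\le\|T\|\,[u^1]\cdots[u^{k-2}]\,[d]^2 . \tag{2.5}$$

To see this, append a zero to each $u^e$ and write $y^e_i=u^e_{\sigma_e(i)}$. Let $s_i=\pm1$ be the sign of the $i$th value of $T$. With independent families of random signs, evaluate $T$ at

$$\sum_j\omega_j^eu_j^e\quad(1\le e\le k-2),\qquad\sum_i\omega_id_i,\qquad\sum_is_i\omega_i\Big(\prod_e\omega^e_{\sigma_e(i)}\Big)d_i .$$

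The expectation is the left side of (2.5). The last two vectors have the same distribution, so Hölder's inequality gives (2.5).

*Step 2: a martingale inequality.* Define

$$\gamma(\zeta,d)=\|d\|^{-1}\sum_{l=2}^m\big(D^lP(\zeta)d^l\big)^2\quad\text{if }0<\|d\|\le1,$$

and $\gamma=0$ otherwise. Fix an even integer $r\ge\max(4m,q)$ and put $\Theta=(1+\|\cdot\|^2)^{r/2}$.

Consider a dyadic martingale $M_0,\dots,M_N$. This means that $M_0$ is constant and $M_{n+1}=M_n\pm d_n$, where the sign is a new fair toss and $d_n$ depends on the earlier tosses. We claim that

$$\mathbf E\sum_{n<N}\gamma(M_n,d_n)\le C_0\,\mathbf E\,\Theta(M_N). \tag{2.6}$$

Put $M^*=\max_n\|M_n\|$ and $W=\sum\|d_n\|^q$. By (1.2), $\mathbf EW\le C\,\mathbf E\|M_N\|^q$.

Fix $j\ge0$. Let $n_0<\dots<n_{\nu-1}$ be the times at which $2^{-j-1}<\|d_n\|\le2^{-j}$, and put $n_i=N$ for $i\ge\nu$. These are stopping times, and $\nu\le2^{(j+1)q}W$. For each $b\ge0$, the vectors

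$$u^b_k=M_{n_{(k+1)2^b}}-M_{n_{k2^b}}\qquad(k\ge0)$$

form a martingale difference sequence. With $\theta=1/(2mq)$, let

$$Y=1+M^*+[(d_{n_i})_{i<\nu}]+\sum_b2^{-\theta b}[u^b].$$

The UMD property and Doob's inequality give $\|Y\|_{L^r}\le C(1+\|M_N\|_{L^r})$.

For $i<\nu$, the binary expansion of $i$ writes $M_{n_i}$ as $M_{n_0}$ plus at most one term from each $u^b$ with $2^b<\nu$. Also $D^lP(\zeta)d^l$ is a sum of at most $m$ terms $T(\zeta,\dots,\zeta,d,\dots,d)$. Each has $\|T\|\le C$ and at most $m$ arguments, of which $l\ge2$ equal $d$. Expanding and applying (2.5) at each sample point gives

$$\sum_{i<\nu}|D^lP(M_{n_i})d_{n_i}^l|\le C(\nu^\theta Y)^m\le C\,2^{j/2}W^{1/(2q)}Y^m .$$

Each summand is also at most $CY^m\|d_{n_i}\|^2$. Hence

$$\sum_{i<\nu}\gamma(M_{n_i},d_{n_i})\le C\,2^{-j/2}W^{1/(2q)}Y^{2m}.$$

By the Cauchy–Schwarz inequality, the expectation of the right side is at most

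$$C2^{-j/2}(1+\|M_N\|_{L^r})^{2m+1/2}\le C2^{-j/2}\,\mathbf E\,\Theta(M_N).$$

Summing over $j$ proves (2.6).

*Step 3: the convex function.* For dyadic martingales starting at $0$, put

$$J_M(\zeta)=2C_0\,\mathbf E\,\Theta(\zeta+M_N)-\mathbf E\sum_n\gamma(\zeta+M_n,d_n),\qquad\chi=\inf_MJ_M .$$

By (2.6), $J_M(\zeta)\ge C_0\mathbf E\,\Theta(\zeta+M_N)$. The constant martingale gives $\chi\le2C_0\Theta$. Joining two martingales by an initial step $\pm d$ gives

$$\chi(\zeta+d)+\chi(\zeta-d)-2\chi(\zeta)\ge2\gamma(\zeta,d). \tag{2.7}$$

So $\chi$ is midpoint convex and bounded on bounded sets. It is therefore convex and Lipschitz on bounded sets.

Let $\|\zeta\|\le2$. In the infimum at $\zeta$ we need only consider $M$ with $\mathbf E\,\Theta(\zeta+M_N)\le2\Theta(\zeta)$. For such $M$, both terms of $J_M(\zeta+h)$ have $C$-Lipschitz derivative on $\|h\|\le2$. For the first term this follows from $2$-smoothness. The second term is a polynomial in $h$ of degree at most $2m$, and (2.6) bounds it by $C$ on that ball. Consequently

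$$\chi(\zeta+h)+\chi(\zeta-h)-2\chi(\zeta)\le C\|h\|^2\qquad(\|h\|\le2).$$

With convexity, this gives Fréchet differentiability at $\zeta$ and $R_\chi(\zeta,h)\le C\|h\|^2$.

Now let $\zeta$ and $\zeta+\eta$ lie in the unit ball, and put $d=\eta/2$. By (2.7),

$$R_\chi(\zeta,\eta)\ge R_\chi(\zeta,\eta)-2R_\chi(\zeta,d)\ge2\gamma(\zeta+d,d).$$

Expanding $P$ about $\zeta+d$ gives $|R_P(\zeta,\eta)|\le C\sum_{l\ge2}|D^lP(\zeta+d)d^l|$. The first inequality of the lemma follows.

Finally, replace $\chi$ by the supremum of its tangent planes at points of norm at most $2$. This leaves it unchanged on that ball and makes it globally Lipschitz. ∎

THEOREM 2.5 (bracket theorem). *Let $1<p<2$ and $1/p+1/q=1$. The space $X$ has the bracket property of order $s$ in each of these cases:*

(a) *$X$ has an equivalent $2$-smooth norm, and $s\ge1$;*

(b) *$X$ has an equivalent $p$-smooth norm, $p>4/3$, and $s>q/2$;*

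(c) *$X$ is UMD, has an equivalent norm that is both $p$-smooth and $2$-convex, and $s>q/2$.*

PROOF. Use the norm in the hypothesis, and put $p=q=2$ in case (a). The bracket is continuous. By Lemma 1.2 it therefore suffices to approximate each Fréchet subgradient pair in $U$ by points to which Proposition 2.3 applies. We may assume that the pair is $(0,0)$ and that $V(0)=0$.

Given a small $\epsilon>0$, choose $\delta\in(0,\epsilon)$ so that $V\ge-\epsilon\|\cdot\|$ on the closed ball $B$ of radius $\delta$ about $0$. Put $K=\epsilon(2/\delta)^{p-1}$ and $E_0=V+K\|\cdot\|^p$. Then

$$x\in B,\ E_0(x)\le0\quad\Longrightarrow\quad\|x\|\le\delta/2,\quad\|D(K\|\cdot\|^p)(x)\|\le2\epsilon . \tag{2.8}$$

*Cases (a) and (b).* We use the Borwein–Preiss principle [2]. If $E_0(x_0)<\inf_BE_0+e$ and $\lambda>0$, it provides $\bar x$ within $\lambda$ of $x_0$ that minimizes on $B$ a function

$$E_0+e\lambda^{-p}\sum\mu_i\|\cdot-u_i\|^p,\qquad\mu_i\ge0,\quad\sum\mu_i=1,\quad u_i\in B .$$

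Take $\lambda=\delta/4$, $e$ small, and $E_0(x_0)\le0$. Then $\bar x$ is interior to $B$. Since the derivative of $\|\cdot\|^p$ is $(p-1)$-Hölder, (2.1) holds with $\|\bar\zeta\|\le3\epsilon$ and $\Phi=C\|\cdot\|^p$. Thus $\psi$ is a positive multiple of $\|\cdot\|^q$. The remainder in (2.2) is $o(\|\eta\|)$ in case (a) and $O(\|\eta\|^{\min(s,2)})$ in case (b). In both cases it is $o(\|\eta\|^{q/2})$, as required.

*Case (c).* By (b) we may assume that $q\ge4$, and we may take $s$ finite. Then $s>2$; put $m=\lfloor s\rfloor$. Shrink $U$ to a ball about the origin on which $H$ and $G$ have finite $C^s$ norms. We carry out an iteration of Borwein–Preiss type on the conjugate of the test function.

*Parameters.* Let $\psi_0$ be the multiple of $\|\cdot\|^q$ on $X^*$ whose conjugate is $K\|\cdot\|^p$. Choose $c>0$ with $\frac12R_{\psi_0}(\zeta,\eta)\ge c\|\eta\|^q$. Let $L$ be the constant of Lemma 2.4 for $X^*$. For a small $\rho\in(0,\epsilon)$ put

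$$\theta_j=(j+2)^{-2},\quad\rho_j=2^{-j}\rho,\quad\kappa=\frac{c}{4\cdot8^{q}},\quad e_j=\kappa\theta_j\rho_j^q,\quad w_j=\frac{e_j}{4L}.$$

Note that $\prod_{j\ge0}(1-\theta_j)=1/2$.

*The construction.* We shall define convex functions $\chi_j$ and $\psi_j$. Each $\psi_j$ will be an affine function plus a combination of $\psi_0,\chi_0,\dots,\chi_{j-1}$ with coefficients in $[1/2,1]$. In particular, at distance $\|\eta\|$ from a point of contact it exceeds a supporting affine function by at least $c\|\eta\|^q$.

Given $\psi_j$, put $E_j(x)=V(x)+\psi_j^*(-x)$. With $x_{-1}=0$, choose $x_j\in B$ such that

$$E_j(x_j)\le\min\{\inf_BE_j+e_j,\ E_j(x_{j-1})\}. \tag{2.9}$$

Let $\zeta_j=D\psi_j^*(-x_j)$, so that $-x_j\in\partial\psi_j(\zeta_j)$. Let $B_j$ be the closed ball of radius $\rho_j$ about $\zeta_j$. We check below, inductively, that these balls are nested. By (2.8), $B\times B_0\subset U$ if $\epsilon$ is small.

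For $F=H,G$, let $T_j^F$ be the Taylor polynomial of degree $m$ of $F(x_j,\cdot)$ at $\zeta_j$. Put $P_j^F=T_j^F-T_{j-1}^F$, with $T^F_{-1}=0$. Let $a_j$ be the larger of the oscillations of $P_j^H$ and $P_j^G$ on $B_j$.

Apply Lemma 2.4 to these two polynomials after subtracting constants and rescaling. Add the resulting functions and multiply by $w_j$. This gives a convex function $\chi_j$ with Lipschitz constant $2Lw_j/\rho_j$ such that, for $\zeta,\zeta+\eta\in B_j$,

$$R_{P_j^F}(\zeta,\eta)^2\le\frac{La_j^2}{w_j}\,\frac{\|\eta\|}{\rho_j}\,R_{\chi_j}(\zeta,\eta),\qquad R_{\chi_j}(\zeta,\eta)\le\frac{2Lw_j}{\rho_j^2}\|\eta\|^2 . \tag{2.10}$$

Since the balls constructed so far are nested, $\psi_j$ is differentiable on $B_j$ and

$$R_{\psi_j}(\zeta,\eta)\le L'\|\eta\|^2\qquad(\zeta,\zeta+\eta\in B_j), \tag{2.11}$$

with $L'$ independent of $j$ and $\rho$. Define

$$\psi_{j+1}(\zeta_j+\eta)=\psi_j(\zeta_j+\eta)-\theta_jR_{\psi_j}(\zeta_j,\eta)+R_{\chi_j}(\zeta_j,\eta).$$

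This function has the required form, and it has the same tangent plane at $\zeta_j$ as $\psi_j$.

*The size of a step.* For all $\eta$,

$$R_{\chi_j}(\zeta_j,\eta)\le e_j\frac{\|\eta\|}{\rho_j}\le e_j\Big(1+\frac{\|\eta\|^q}{\rho_j^q}\Big)\le e_j+\frac{\theta_j}2R_{\psi_j}(\zeta_j,\eta). \tag{2.12}$$

Write $x=x_{j+1}$ and $\zeta'=D\psi_j^*(-x)$. By (2.9) and the common tangent plane,

$$E_{j+1}(x)\le E_{j+1}(x_j)=E_j(x_j)\le E_j(x)+e_j .$$

Hence $\psi^*_{j+1}(-x)\le\psi_j^*(-x)+e_j$. On the other hand, uniform convexity and (2.12) give

$$\begin{aligned}\psi_{j+1}^*(-x)&\ge-\langle\zeta',x\rangle-\psi_{j+1}(\zeta')+c\|\zeta'-\zeta_{j+1}\|^q\\&\ge\psi_j^*(-x)-e_j+\tfrac12\theta_jR_{\psi_j}(\zeta_j,\zeta'-\zeta_j)+c\|\zeta'-\zeta_{j+1}\|^q .\end{aligned}$$

The last two terms therefore sum to at most $2e_j$. It follows that $R_{\psi_j}(\zeta_j,\zeta'-\zeta_j)\le4\kappa\rho_j^q$, and that $\zeta'$ is within $\rho_j/8$ of both $\zeta_j$ and $\zeta_{j+1}$. In particular $B_{j+1}\subset B_j$.

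The nonnegative function $R_{\psi_j}(\zeta_j,\cdot-\zeta_j)$ has derivative $x_j-x_{j+1}$ at $\zeta'$. Apply (2.11) at $\zeta'$ with increments of norm $h=\rho_j^{q/2}/2$. This gives

$$\|x_{j+1}-x_j\|\le4\kappa\rho_j^q/h+L'h\le C\rho_j^{q/2}.$$

*The limit.* We conclude that $(x_j,\zeta_j)\to(\bar x,\bar\zeta)$, where

$$\|\bar x-x_j\|\le C\rho_j^{q/2},\qquad\|\bar\zeta-\zeta_j\|\le\rho_j/2 ,$$

with $C$ independent of $\rho$. For small $\rho$, (2.8) shows that $\bar x$ is interior to $B$ and that $\|\bar\zeta\|\le3\epsilon$.

Since $\sum\theta_j$ and $\sum w_j/\rho_j$ are finite, the $\psi_j$ converge uniformly on bounded sets to a function $\psi_\infty$. They are uniformly coercive of order $q$, so their conjugates also converge uniformly on bounded sets. By (2.9) and lower semicontinuity, $\bar x$ minimizes $V(x)+\psi_\infty^*(-x)$ on $B$. This is (2.1) for

$$\psi(\eta)=\psi_\infty(\bar\zeta+\eta)-\psi_\infty(\bar\zeta)+\langle\eta,\bar x\rangle=\lim_nR_{\psi_n}(\zeta_n,\eta).$$

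The function $\psi_\infty-\frac12\psi_0$ is convex, so $D\psi^*$ is $(p-1)$-Hölder. Moreover

$$\psi(\eta)\ge c\|\eta\|^q,\qquad\psi(\eta)\ge\tfrac12R_{\chi_j}(\bar\zeta,\eta)\quad\text{for every }j. \tag{2.13}$$

*Verification of (2.2).* Put $\alpha=\min(1,s-q/2)>0$. On $B_j$, Taylor's theorem gives

$$\|DT_j^F-F_\zeta(\bar x,\cdot)\|\le C\big(\rho_j^{s-1}+\|\bar x-x_j\|\big)\le C\rho_j^{q/2+\alpha-1}. \tag{2.14}$$

Hence $a_j\le C\rho_j^{q/2+\alpha}$ for $j\ge1$, and so $b_j:=a_j/\sqrt{w_j}\to0$.

Let $\rho_k/4<\|\eta\|\le\rho_k/2$. Then $\bar\zeta$ and $\bar\zeta+\eta$ lie in $B_k$. Since $T_k^F=\sum_{j\le k}P_j^F$, the estimates (2.10), (2.13) and (2.14) yield

$$|R_{F(\bar x,\cdot)}(\bar\zeta,\eta)|\le C\Big(\rho_k^\alpha+\sum_{j\le k}b_j2^{(j-k)/2}\Big)\psi(\eta)^{1/2}.$$

The factor in parentheses tends to zero as $k\to\infty$. Proposition 2.3 applies, and the proof is complete. ∎

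## 3. The critical exponent.

We now construct a function $V(t,y)$, with $t\in\mathbf R$, for which the part $\zeta$ of any subgradient $(\tau,\zeta)$ determines both $t$ and $\tau$. The $k$th block of $\zeta$ records $2^kt$ and $2^k\tau$ modulo $2\pi$. As in Whitney's counterexample to Sard's theorem [13], this information is stored at a scale much larger than $2^{-k}$, so a smooth function can read it.

THEOREM 3.1. *Consider either of the following cases:*

(a) *$1<p<2$, $1/p+1/q=1$, $1\le s<q/2$, and $Y=\ell_p$;*

(b) *$s=\infty$, and $Y$ is the $\ell_2$-sum of the spaces $\ell_{1+1/(k+1)}$, $k\ge0$.*

*Then there are a locally Lipschitz function $V$ on $\mathbf R\times Y$ and functions $Q_1,Q_2\in C^s(Y^*)$ such that every Fréchet subgradient $(\tau,\zeta)$ of $V$ at a point $(t,y)$ with $|t|<1$ satisfies*

$$t=Q_1(\zeta),\qquad\tau=Q_2(\zeta).$$

*Thus $H=t-Q_1(\zeta)$ and $G=\tau-Q_2(\zeta)$ vanish on the nonempty set $\Gamma(V)\cap\{|t|<1\}$, although $\{H,G\}\equiv1$.*

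PROOF. *Step 1: parameters.* Put $p_k=p$ in case (a) and $p_k=1+1/(k+1)$ in case (b). Let $q_k$ be the conjugate exponent. Up to isomorphism, $Y$ is the $\ell_p$-sum or the $\ell_2$-sum of the blocks $\ell_{p_k}(\mathbf C^2)$, $k\ge0$, where $\mathbf C^2$ is regarded as Euclidean $\mathbf R^4$. Write $y=(y_{k,i})$ and $\zeta=(\zeta_{k,i})$.

Put $\kappa=1/1000$. We need a decreasing summable sequence $\epsilon_k\in(0,1]$ and numbers $r_k>0$ such that, with $\delta_k=4^k\epsilon_kr_k$,

$$\sum_k\delta_k\le\kappa,\qquad\sum_k\epsilon_kr_k^{1-p_k}<\infty . \tag{3.1}$$

In case (a) choose $\sigma$ with $s<\sigma<q/2$. Then we can choose $b$ with $2-1/\sigma<b<(q-1)/\sigma$. Take $\epsilon_k=2^{-k/\sigma}$, and let $r_k$ be a small fixed multiple of $2^{-bk}$. In case (b) take $\epsilon_k=(k+1)^{-2}$, and let $r_k$ be a small fixed multiple of $4^{-k}$.

*Step 2: an encoding function.* Choose a smooth map $\chi:\mathbf C^2\to\mathbf C^2$ with $|\chi|\le4$, $\|D\chi\|\le1$, and $\chi(u)=u$ for $|u|\le3$. For $t\in\mathbf R$ and any sequence $w=(w_k)$ in $\mathbf C^2$, put $g_{-1}=0$ and define recursively

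$$\begin{aligned}b_k&=2^k\big(g_{k-1}(t+2^{-k},w)-g_{k-1}(t,w)\big),\\ e_k&=2^{-1/2}\big(\exp(\mathrm i2^kt),\ \exp(\mathrm i2^kb_k)\big),\\ g_k&=g_{k-1}+\epsilon_kr_k\langle e_k,\chi(w_k/r_k)\rangle .\end{aligned}$$

The unit vector $e_k$ depends only on $t,w_0,\dots,w_{k-1}$.

Suppose that $|\partial_t^2g_{k-1}|\le1$ everywhere. Then $|\partial_tb_k|\le1$ and $|\partial_t^2b_k|\le2^{k+1}$, so $|\partial_te_k|\le2^k$ and $|\partial_t^2e_k|\le3\cdot4^k$. Therefore

$$|\partial_t(g_k-g_{k-1})|\le4\delta_k2^{-k},\qquad|\partial_t^2(g_k-g_{k-1})|\le12\delta_k .$$

By induction $|\partial_t^2g_k|\le12\kappa$ for all $k$. The uniform limit $g=\lim g_k$ is continuous in the product topology and differentiable in $t$, and

$$|\partial_tg-b_k|\le10\kappa2^{-k}. \tag{3.2}$$

For $l>k$ the recursion also gives

$$|D_{w_k}(g_l-g_{l-1})|\le8\delta_l\sup|D_{w_k}g_{l-1}| .$$

Since $|D_{w_k}g_k|\le\epsilon_k$ and $\exp(8\kappa)-1\le9\kappa$, we obtain

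$$|D_{w_k}g|\le(1+9\kappa)\epsilon_k\ \text{ everywhere},\qquad|D_{w_k}g-\epsilon_ke_k|\le9\kappa\epsilon_k\ \text{ if }|w_k|\le3r_k . \tag{3.3}$$

*Step 3: the function $V$.* Put $\varphi_k(u)=3\epsilon_k\max(|u|-r_k,0)$. A *selection* $I=(i_k)$ picks one coordinate from each block. Define

$$V_I(t,y)=g\big(t,(y_{k,i_k})_k\big)-\sum_k\sum_{i\ne i_k}\varphi_k(y_{k,i}),\qquad V=\inf_IV_I .$$

If $\|y\|\le R$, at most $(R/r_k)^{p_k}$ coordinates of block $k$ have modulus at least $r_k$. So the $k$th inner sum has Lipschitz constant at most $3\epsilon_k(R/r_k)^{p_k-1}$ on that ball. By (3.1)–(3.3), the $V_I$ are equi-Lipschitz on bounded sets. They all vanish at $y=0$. Hence $V$ is finite and locally Lipschitz.

With $w_k=y_{k,i_k}$, we can also write

$$V_I(t,y)=g(t,w)+\sum_k\varphi_k(w_k)-\sum_{k,i}\varphi_k(y_{k,i}), \tag{3.4}$$

where the last sum is finite and independent of $I$.

*Step 4: the subgradients.* Let $(\tau,\zeta)$ be a Fréchet subgradient of $V$ at $(t,y)$. We first show that the infimum is attained there. Take a minimizing sequence of selections $I^n$. After passing to a subsequence, each sequence $(i^n_k)_n$ is either eventually constant or tends to infinity.

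Suppose that $i_k^n\to\infty$ for some $k$. The selected coordinates of $y$ and $\zeta$ in block $k$ then tend to zero. Fix $0<h<r_k$. Let $\xi_n$ have the entry $-he_k$ at $(k,i_k^n)$ and zeros elsewhere, where $e_k$ is computed for $I^n$. By (3.3),

$$\limsup_nV(t,y+\xi_n)\le V(t,y)-\epsilon_kh/2 .$$

But $\|\xi_n\|=h$ and $\langle\zeta,\xi_n\rangle\to0$. For small $h$ this contradicts the subgradient inequality.

Thus the selections converge coordinatewise to a selection $I$. By (3.4) and dominated convergence, $V_I(t,y)=V(t,y)$.

Now compare $I$ with the selections obtained by sending $i_k$ alone to infinity. By (3.3) and (3.4), $\varphi_k(w_k)\le(1+9\kappa)\epsilon_k|w_k|$. This forces $|w_k|\le2r_k$.

Since $V\le V_I$ with equality at $(t,y)$, the pair $(\tau,\zeta)$ is a Fréchet subgradient of $V_I$. Varying one coordinate at a time gives $\tau=\partial_tg$ and $\zeta_{k,i_k}=D_{w_k}g$. For $i\ne i_k$, it shows that $\zeta_{k,i}$ is a Fréchet subgradient of the concave function $-\varphi_k$, which has none on the sphere $|u|=r_k$. Together with (3.2) and (3.3), this yields $|\tau|<1$ and

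$$\Big|\frac{\zeta_{k,i_k}}{\epsilon_k}-\frac{(\exp(\mathrm i2^kt),\exp(\mathrm i2^k\tau))}{\sqrt2}\Big|\le20\kappa,\qquad\frac{|\zeta_{k,i}|}{\epsilon_k}\in\{0,3\}\quad(i\ne i_k). \tag{3.5}$$

*Step 5: reading the selected coordinate.* Choose a smooth function $\varrho:\mathbf C^2\to[0,1]$ supported in $1/2<|u|<2$ and equal to $1$ for $0.9\le|u|\le1.1$. Choose a smooth function $\beta$ on $\mathbf R$ equal to $1$ on $(-\infty,3/2]$ and to $0$ on $[2,\infty)$. With $m_k=\lceil q_k\rceil$ and $u_i=\zeta_{k,i}/\epsilon_k$, define on all of $Y^*$

$$N_k=\sum_i\varrho(u_i)^{m_k},\qquad(z_k,z_k')=\sqrt2\,\beta(N_k)\sum_i\varrho(u_i)^{m_k}u_i\in\mathbf C^2 .$$

The sums are locally finite, so these functions are $C^\infty$. We claim that

$$\|D^lz_k\|+\|D^lz_k'\|\le C_l(m_k/\epsilon_k)^l\qquad(l\ge0), \tag{3.6}$$

with $C_l$ independent of $k$.

Write $m=m_k$. For $l<m$, the $l$th derivatives of $\varrho(u)^m$ and $\varrho(u)^mu$ are bounded by $C_lm^l\varrho(u)^{m-l}$. For increments $h^1,\dots,h^l$ in the $k$th block, Hölder's inequality and $m\ge q_k$ give

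$$\sum_i\varrho(u_i)^{m-l}|h_i^1|\cdots|h_i^l|\le N_k^{1-l/m}\prod_e\|h^e\|_{m}\le N_k^{1-l/m}\prod_e\|h^e\|_{q_k}.$$

For $l\ge m$ the derivatives are bounded by $C_lm^l$, and $\sum_i|h_i^1|\cdots|h_i^l|\le\prod_e\|h^e\|_{q_k}$. Only the region $N_k\le2$ matters, so (3.6) follows by the chain and product rules.

*Step 6: decoding.* Let $A:\mathbf C\to\mathbf R$ be smooth, compactly supported, and equal to the principal argument where $1/2\le|z|\le2$ and $|\arg z|\le2$. Put

$$Q_1=A(z_0)+\sum_{k\ge1}2^{-k}A\big(z_k\,\overline{z_{k-1}}^{\,2}\big),$$

and define $Q_2$ in the same way from the $z_k'$.

By (3.6), the $l$th derivative of the $k$th term is bounded by $C_l2^{-k}(m_k/\epsilon_k)^l$. In case (b) this is summable for every $l$. In case (a), interpolation between consecutive integers bounds the $C^s$ norm of the term by $C2^{-k(1-s/\sigma)}$. So $Q_1,Q_2\in C^s$ in both cases.

Suppose now that (3.5) holds and $|t|<1$. Then $N_k=1$ and $|z_k-\exp(\mathrm i2^kt)|<0.03$. Write $z_k=|z_k|\exp(\mathrm i(2^kt+\alpha_k))$ with $|\alpha_k|<0.1$. The $n$th partial sum of $Q_1$ is

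$$t+\alpha_0+\sum_{k=1}^n2^{-k}(\alpha_k-2\alpha_{k-1})=t+2^{-n}\alpha_n .$$

Hence $Q_1(\zeta)=t$, and likewise $Q_2(\zeta)=\tau$.

By Lemma 1.2(a), $H$ and $G$ vanish on $\Gamma(V)\cap\{|t|<1\}$. This set is nonempty, because Fréchet subgradients exist on a dense set [2]. Finally, $G$ does not depend on $(t,y)$, and $H$ depends on $(t,y)$ only through the term $t$. So (1.1) gives $\{H,G\}=\partial G/\partial\tau=1$. ∎

REMARK. In case (b), and in case (a) with $p<4/3$, the Hamiltonian $G$ can be taken of class $C^2$. Along its bicharacteristics $\zeta$ is constant while $t$ increases. Thus $\Gamma(V)\cap\{|t|<1\}$ contains no nontrivial bicharacteristic arc of $G$, although $G$ vanishes on it. The quadratic minorant cannot be omitted from Proposition 2.2.

THEOREM 3.2 (critical exponent). *Hilbert spaces and the spaces $L^p(\mu)$, $2\le p<\infty$, have the bracket property of order $1$. An infinite-dimensional $L^p(\mu)$ with $1<p<2$ has the bracket property of order $s$ if*

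$$s>\frac{p}{2(p-1)},$$

*and fails to have it if $1\le s<p/(2(p-1))$. Some separable reflexive space fails to have the bracket property of order $\infty$.*

PROOF. The positive assertions follow from Theorem 2.5(a) and (c). The last assertion is Theorem 3.1(b).

An infinite-dimensional $L^p(\mu)$ has a complemented subspace isomorphic to $\mathbf R\times\ell_p$. Extend the function and the Hamiltonians of Theorem 3.1(a) so that they do not depend on the complementary variables. Their vanishing and their bracket are unchanged. ∎

We return to the question of which normals may be left out. The proximal normal formula of Borwein and Strojwas [3] states that Clarke's normal cone $N_S(x)$ is the closed convex hull of the weak limits of sequences $\zeta_i\in PN_S(x_i)$ with $x_i\in S$ and $x_i\to x$.

COROLLARY 3.3. *Let $X$ satisfy the conditions on the space in one of the cases of Theorem 2.5; for example, let $X=L^p(\mu)$ with $1<p<\infty$. Let $\Sigma$ be the common zero set of a family of $C^\infty$ functions on $X\times X^*$. Suppose that at each point of $\Sigma$ some iterated Poisson bracket of these functions is nonzero. Then for every closed set $S$ and every $x\in S$,*

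$$N_S(x)=\overline{\operatorname{co}}\,\{w\text{-}\lim\zeta_i:\ x_i\in S,\ x_i\to x,\ \zeta_i\in PN_S(x_i),\ (x_i,\zeta_i)\notin\Sigma\}.$$

PROOF. Let $\Gamma$ be the closure of the graph of $PN_S$. Suppose that an open set $U$ meets this graph only in points of $\Sigma$. Repeated use of Theorem 2.5 shows that all the iterated brackets vanish on $\Gamma\cap U$. Since $\Gamma\cap U\subset\Sigma$, this set must be empty. So the proximal normal pairs outside $\Sigma$ are norm dense in $\Gamma$. Replacing the $i$th term of a sequence by such a pair within distance $1/i$ leaves its weak limit unchanged. ∎
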